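# On Robust Destination Routing with a Few Rewritable Header Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a network with $N$ nodes and symmetric link capacities, one set of source-destination routes carries every traffic matrix within a factor $O(\log N)$ of its optimal maximum link utilization. Destination routing can lose a polynomial factor. In this paper, we ask how much a packet must carry besides its destination address to avoid that loss. We show that, for every fixed $\varepsilon\in(0,1)$, a label of $\log_2(1/\varepsilon)+O(1)$ bits that routers may rewrite reduces the factor to $O(N^{\varepsilon})$ in every network with symmetric capacities. The number of bits is independent of the network size, the capacities and the number of traffic matrices. With $O(\log\log N)$ bits the factor is $O(\log^4 N)$. We also show that rewriting is essential. There are planar networks in which $s$ labels and at most $r$ expected rewrites per packet force a factor $\Omega(N^{1/(16r+15)}/s)$. Thus a label fixed by the source needs $\Omega(\log N)$ bits to match a constant number of rewritable bits. Our upper bounds are asymptotic existence results.

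## I. Introduction

Traffic changes faster than routes can be recomputed, so one set of routes has to serve many traffic matrices (TMs). How well it can do so depends on what routers know about a packet. In flow routing, they split traffic according to its source and destination. In destination routing, they use the destination alone.

Zhang *et al.* [1] showed that these approaches, which are equivalent for a single TM, separate as soon as there are two. Flow routing remains a convex problem, but needs about $|V|^2|E|$ control variables. Destination routing needs only $|V||E|$, but may fail on a set of TMs that flow routing can carry. The separation is large. With symmetric capacities, flow routing serves all TMs within a factor $O(\log N)$ of optimal utilization [3], while loop-free destination routing can lose a factor $\Omega(N)$ [4].

This raises the question of how much of the information in the source address is needed. We study it by adding to each packet a label with $s$ possible values. Routers split traffic according to the destination and the label, and may rewrite the label. Destination routing is the case $s=1$. Flow routing uses the source as a label that is never rewritten.

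Our main result is that $O(1/\varepsilon)$ labels suffice for a factor $O(N^\varepsilon)$ in every network with symmetric capacities. For fixed $\varepsilon$, such a routing has $O(|V||E|)$ control variables, as destination routing does. The difficulty is that traffic must be spread evenly over a region whichever nodes it comes from. The usual way to spread it takes polylogarithmically many rounds, and a label of constant size cannot count them. We hold different rounds in different parts of the network, so that the position of a packet records its round.

We also prove that this cannot be achieved without rewriting. For $\varepsilon<1/15$, labels fixed by the source must take polynomially many values, even when forwarding loops are allowed.

Section II reviews earlier work. Section III defines the model and states the results. Section IV shows how to spread traffic with sixteen labels, and Section V uses this to build the routings. Section VI proves the lower bound, and Section VII concludes.

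## II. Context and Related Work

A routing that is fixed before the TM is known is called oblivious. Räcke obtained a polylogarithmic ratio in undirected networks by hierarchical decomposition [2], and later the optimal ratio $O(\log N)$ [3]. A single electrical routing also attains this ratio [5]. These routings depend on the source. In general directed networks even flow routing loses $\Omega(\sqrt N)$ [6], which is why we assume symmetric capacities.

For destination routing, [1] proved NP-hardness with two TMs and found that forwarding loops can help. Chiesa *et al.* [4] studied loop-free oblivious destination routing and proved the linear lower bound quoted above.

The closest positive results are the compact routing schemes of Räcke and Schmid [7] and of Czerner and Räcke [8]. For capacities in $[1,W]$, the latter has a ratio polylogarithmic in $N$ and $W$, with headers of $O(\log^3(NW))$ bits. Their aim is small routing tables, whereas we keep entries for every destination and minimize the header. We take from [8] the idea of running the cut-matching game of Khandekar, Rao and Vazirani [9] with flows that packets follow at random. Our $O(\log\log N)$-bit result stays close to their method. To our knowledge, no earlier scheme achieves ratio $O(N^\varepsilon)$ for every $\varepsilon>0$ with a number of extra bits independent of $N$.

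Playing each round of the game in a separate cluster is due to Chuzhoy [10], as is the random coloring argument that finds such clusters. Arranging them in a tree, and producing them by repeated splitting, come from [11], [12], [13]. Those works construct nearly disjoint paths in graphs with unit capacities. We need a version for arbitrary capacities that bounds the number of distinct flows at each node, and we prove one directly. Our decomposition is a variant of the hierarchies in [2], [14]. The lower bound combines the stream function of a planar flow with the forward-backward martingale decomposition of Lyons and Zheng [15].

## III. Problem Formulation

### A. Notation

**Network:** $G=(V,E)$ is connected and has $N\ge16$ nodes. It is *symmetric*: every link $(u,v)$ has a reverse link, and $c_{uv}=c_{vu}>0$. We write $c(A,B)$ for the total capacity of the links from $A$ to $B$. A *measure* is a nonnegative function on nodes. Inequalities between measures, or between functions on links, are pointwise.

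**Routing variables:** An *$s$-label routing* $\Phi$ specifies fractions $\phi^{ab}_{uv}(j)$ for $a,b\in\{1,\dots,s\}$. A packet at $u$ with destination $j$ and label $a$ is sent over $(u,v)$ with label $b$ with probability $\phi^{ab}_{uv}(j)$, independently of its past. The initial label may be random and may depend on the source and destination. A packet leaves the network on reaching $j$, which must happen with probability one.

**Rewrites:** A hop with $b\ne a$ is a *rewrite*. A routing is *monotone* if labels never decrease.

**Ratio:** A TM $R$ gives a rate $R(i,j)$ for each pair of nodes. The data rate $f_{uv}$ counts every traversal of $(u,v)$. Let $U(\Phi,R)=\max f_{uv}/c_{uv}$, and let $U^*(R)$ be the least maximum utilization of a multicommodity flow for $R$ alone. The ratio of $\Phi$ is
$$\rho=\sup_{R\neq0}\ U(\Phi,R)/U^*(R).$$
Thus any set of individually feasible TMs is carried by the single routing $\Phi$ once capacities are multiplied by $\rho$.

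### B. Results

**Theorem III.1:** For every symmetric network and every integer $1\le L\le\log_2N$, there is a $55L$-label routing with
$$\rho\le N^{13/L}(\log N)^{O(\log\log N)}.$$

The implied constant is absolute. Taking $L=\lceil14/\varepsilon\rceil$ gives $\rho=O(N^\varepsilon)$ with $\log_2(1/\varepsilon)+O(1)$ bits, for fixed $\varepsilon\in(0,1)$.

**Theorem III.2:** Every symmetric network has a monotone routing with $O(\log^3N)$ labels and $\rho=O(\log^4N)$.

**Theorem III.3:** For all integers $r\ge0$ and $k\ge2$, there is a planar symmetric network with at most $3k^{16r+15}$ nodes and the following property. If an $s$-label routing rewrites a packet from each source at most $r$ times in expectation, then $s\rho>k/30$. This holds even for TMs with a single destination.

**Corollary III.4:** Monotone routings need $\Theta(\log\log N)$ bits to guarantee a ratio polylogarithmic in $N$ on all symmetric networks with at most $N$ nodes.

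*Proof:* Theorem III.2 gives the upper bound. Suppose $s\le\log N$ labels guarantee ratio $\log^cN$. A monotone routing makes at most $s-1$ rewrites. Theorem III.3 with $r=s-1$ and $k=\lceil30\log^{c+1}N\rceil$ then forces $3k^{16s-1}>N$. Hence $s=\Omega(\log N/\log\log N)$. ■

### C. Describing Routes by Legs

Let $p,q$ be probability distributions on nodes. A *leg* from $p$ to $q$ is a nonnegative link flow $g$, without directed cycles, whose outflow minus inflow is $p-q$. Any flow with this balance becomes a leg after its cycles are cancelled. The *congestion* of $g$ is $\max g_{uv}/c_{uv}$.

Put $t(v)=p(v)+\sum_ug_{uv}$. The leg *touches* $v$ if $t(v)>0$. A packet following the leg finishes at $v$ with probability $q(v)/t(v)$, and moves to $u$ with probability $g_{vu}/t(v)$.

By induction in topological order, traffic entering at rates $p$ produces link rates $g$ and finishes at rates $q$. Traffic entering at rates at most $\theta p$ therefore produces at most $\theta g$ and $\theta q$. A path $v_0,\dots,v_n$ has probability
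$$p(v_0)\,q(v_n)\prod_{i<n} g_{v_iv_{i+1}}\Big/\prod_{i\le n} t(v_i). \tag{1}$$
So the reversed flow is a leg from $q$ to $p$ that takes the reversed paths with the same probabilities.

A *plan* for destination $j$ consists of finitely many legs and random rules for chaining them so that every packet ends at $j$. The source picks the first leg. The node where a leg finishes picks the next one, knowing only which leg has finished.

If every node is touched by at most $s$ legs of each plan, the plans give an $s$-label routing. Each node numbers the legs that touch it, and a sender writes into the label the receiver's number for the current leg. Delivering a packet at its first visit to $j$ only lowers link rates.

For a nonzero measure $\mu$ on $X\subseteq V$, call $(X,\mu)$ *linked* if
$$c(A,X\setminus A)\ge\min\{\mu(A),\mu(X\setminus A)\}\quad\text{for all }A\subseteq X.$$

**Lemma III.5:** If $(X,\mu)$ is linked, $w>0$, and distributions $p,q$ satisfy $wp\le\mu$ and $wq\le\mu$, then there is a leg from $p$ to $q$ inside $X$ with congestion at most $1/w$.

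*Proof:* We have $w(p(A)-q(A))\le\min\{\mu(A),\mu(X\setminus A)\}$. Apply the max-flow min-cut theorem. ■

## IV. Spreading Traffic with Sixteen Labels

In this section $(S,\mu)$ is linked, $m=\mu(S)$ and $\pi=\mu/m$. We assume that every positive value of $\pi$ is at least $N^{-11}$.

A *mixer of cost $\Gamma$* is an ordered list of legs inside $S$, with chaining rules as above that may skip legs, such that:

1) a packet starting at any node in the support of $\pi$ finishes with distribution at most $2\pi$;
2) traffic entering at rates at most $\mu$ produces link rates at most $\Gamma c$.

**Theorem IV.1:** There is a mixer of cost $(\log N)^{O(\log\log N)}$ in which every node is touched by at most 16 legs. There is also a mixer of cost $O(\log^2N)$ with $O(\log^2N)$ legs.

We need three lemmas. The first is a form of the cut-matching game in which packets may travel between rounds. Put $K=\lceil800\ln^2N\rceil$.

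**Lemma IV.2:** Consider a sequence of legs from $\pi$ back to $\pi$, each starting at the distribution where the previous one ends. The sequence may be empty. Mark $K$ of the distributions along it, with repetitions allowed. Suppose each marked $\nu$ satisfies $w\nu\le\mu_X$ for some linked pair $(X,\mu_X)$. Then two legs inside $X$ can be inserted at each mark so that property 1 holds. For traffic entering at rates $\pi$, each insertion preserves $\nu$ and adds link rates at most $c/w$.

*Proof:* See Appendix A. ■

The second lemma finds linked sets within a linked set. Given a linked pair $(X,\mu_X)$ and $Y\subseteq X$, define
$$\partial_Y(v)=\mu_X(v)+c(v,X\setminus Y)\quad(v\in Y),\qquad d(Y)=\partial_Y(Y),\qquad D=\mu_X(X)/500.$$
Call $Y$ *anchored* in $X$ if $d(Z)\ge D$ whenever $Y\subseteq Z\subseteq X$. Put $\eta=1/(600\ln 2N)$.

**Lemma IV.3:** Either a single node is anchored in $X$, or there are three disjoint anchored sets $Y_1,Y_2,Y_3$ such that each $(Y_i,\eta\partial_{Y_i})$ is linked.

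*Proof:* See Appendix B. ■

Anchored sets are easy to reach. Let $Y$ be anchored and $A\subseteq X\setminus Y$. Then
$$c(A,X\setminus A)\ge\min\{\mu_X(A),D/2\}.$$
This follows from linkedness if $\mu_X(X\setminus A)\ge D/2$, and from $d(X\setminus A)\ge D$ otherwise. If $A$ also contains an anchored set, then $d(A)\ge D$, and so $c(A,X\setminus A)\ge D/2$. The max-flow min-cut theorem now gives two kinds of flow inside $X$, each within capacities:

(a) any measure that is at most $\mu_X/1000$ can be sent to $Y$;

(b) $\mu_X(X)/1000$ units can be sent between any two disjoint anchored sets.

We now define the structure in which the rounds are held. A *tree of rooms of width $w$* has the following parts.

- The *rooms* are disjoint sets $X\subseteq S$ with measures $\mu_X$ such that each $(X,\mu_X)$ is linked.
- A tree of maximum degree at most four joins the rooms and one extra leaf, the *entrance*.
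- Each tree edge has a *bundle*: weighted paths in $S$, of total weight $w$, that respect the capacities. Every node lies on at most four bundles.
- The paths for an edge $XX'$ join $X$ to $X'$ and meet the rooms only at their endpoints. Their endpoint measures are at most $\mu_X$ and $\mu_{X'}$.
- The paths for the edge from the entrance to $X$ meet the rooms only at their last nodes. The measure of their first nodes is at most $\mu$, and that of their last nodes is at most $\mu_X$. These paths may be single nodes.

**Lemma IV.4:** For every integer $h\ge0$, there is a tree of rooms of width $w_h=m(\eta/3000)^{2h}$ that has either a room with an anchored node or at least $2^h$ rooms of degree at most two.

*Proof:* For $h=0$, take the room $(S,\mu)$ and single-node paths weighted by $\mu$. Suppose we have a tree of width $w=w_h$. If a room has an anchored node, scale the bundles down. Otherwise, replace every room $X$ of degree at most two by the sets $Y_1,Y_2,Y_3$ of Lemma IV.3, with measures $\eta\partial_{Y_i}$.

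First, we extend each bundle that ends in $X$. Scale it by $1/1000$ and continue its paths along a flow to $Y_1$ given by (a). Stop each path at its first node in $Y_1\cup Y_2\cup Y_3$, which may be its old endpoint. Keep only the paths that stop in the set $Y_i$ receiving the most weight, and attach the tree edge to $Y_i$. The weight stopping at $v$ is at most $\mu_X(v)+c(v,X\setminus Y_i)=\partial_{Y_i}(v)$. Scaling by $\eta$ restores the endpoint condition. Capacities are respected because the old paths use no link inside $X$. Treating the two ends in turn leaves weight at least $w(\eta/3000)^2$.

Second, we join the three sets. Since $\mu_X(X)\ge w$, (b) gives a flow of value $w/1000$ from $Y_1$ to $Y_2$. From each of its paths, keep the segment that ends at the first node in $Y_2\cup Y_3$ and starts at the last preceding node in $Y_1$. At least half of the weight ends in one set, which we rename $Y_2$. These segments form a bundle between $Y_1$ and $Y_2$. In the same way, we obtain a bundle from $Y_3$ to one of $Y_1,Y_2$. After scaling by $\eta$, both bundles satisfy the endpoint condition and have weight at least $\eta w/2000$.

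Finally, scale all bundles to weight $w_{h+1}$. A node of $X$ lies on at most two old and two new bundles, and nodes outside the replaced rooms gain none. The degrees of $Y_1,Y_2,Y_3$ are positive and sum to at most six. So each is at most four, and at least two are at most two. ■

*Proof of Theorem IV.1:* Apply Lemma IV.4 with $h=\lceil\log_2K\rceil$, and put $w=w_h$.

Suppose there are at least $K$ rooms. Walk around the tree from the entrance, crossing each edge once in each direction. For each crossing, use the bundle divided by $w$ as a leg. Join consecutive crossings by a leg inside their common room, using Lemma III.5. The same lemma for $(S,\mu)$ joins the two ends of the walk to $\pi$. Every leg has congestion at most $1/w$. Mark the first arrival in each of $K$ rooms and apply Lemma IV.2. A node is touched by at most two end legs, eight bundle legs, four legs joining crossings in its room, and two inserted legs. The cost is at most $16m/w$.

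Suppose instead that a node $u$ is anchored in a room $X$. Follow the tree path from the entrance to $X$ in the same way. Then use (a) to reach $u$ by a leg of congestion at most $1000/w$, and retrace all these legs in reverse. Every packet passes through $u$, so it finishes with distribution exactly $\pi$. A node is touched by at most 12 legs, and the cost is at most $12000m/w$.

In both cases $m/w=(3000/\eta)^{2h}=(\log N)^{O(\log\log N)}$. For the second mixer, apply Lemma IV.2 to the empty sequence, marking $\pi$ all $K$ times with $w=m$. ■

## V. Routing with Rewritable Labels

In this section, we prove Theorems III.1 and III.2. We first treat capacities in a polynomial range, and then remove that restriction.

### A. Capacities in a Polynomial Range

Let the network have at least two and at most $N$ nodes, with capacities in $[1,N^9]$. A *hierarchy* is a sequence of successively coarser partitions $\mathcal P_0,\dots,\mathcal P_L$ of $V$, from the singletons to $\{V\}$. The members of $\mathcal P_\ell$ are the *clusters* of level $\ell$. Their *children* are the clusters of level $\ell-1$ inside them. For clusters $T$ and $S$, with $S$ of positive level, put
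$$b_T(v)=c(v,V\setminus T)\quad(v\in T),\qquad o(T)=b_T(T),\qquad \kappa_S=\sum_{T\text{ child of }S}b_T.$$
Note that $b_S\le\kappa_S$.

**Lemma V.1:** Let $\beta\ge2$, $\beta^L\ge N^{13}$ and $\sigma=1/(72\beta\ln N)$. There is a hierarchy in which $(S,\sigma\kappa_S)$ is linked whenever $\kappa_S\ne0$.

*Proof:* See Appendix C. ■

Fix this hierarchy. Let $\pi_S$ and $\omega_T$ be $\kappa_S$ and $b_T$ normalized to distributions, when they are nonzero. Positive values of $\pi_S$ are at least $N^{-11}$. We equip each cluster $S$ with $\kappa_S\neq0$ as follows.

*Mixer:* Take a mixer of cost $\Gamma$ for $(S,\sigma\kappa_S)$.

*Exit leg:* If $S\ne V$, Lemma III.5 gives a leg $e_S$ inside $S$ from $\pi_S$ to $\omega_S$ with
$$o(S)\,e_S\le c/\sigma. \tag{2}$$

*Entry flows:* There are flows $g_T$ inside $S$ from $\pi_S$ to $\omega_T$, one for each child $T$, with
$$\sum_T o(T)\,g_T\le O(\sigma^{-1}\log N)\,c. \tag{3}$$
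To see this, we use the following theorem [16], [17]. If the demand separated by each cut of an undirected network with at most $N$ nodes is at most the capacity of that cut, then all demands can be routed together with congestion $O(\log N)$. Give the ordered pair $(u,v)$ demand $\kappa_S(u)\kappa_S(v)/\kappa_S(S)$. By linkedness, each cut of $S$ separates at most $2/\sigma$ times its capacity. Adding the resulting flows of all pairs with $v\in T$ gives $o(T)g_T$.

For a destination $j$, let $\{j\}=T_0\subseteq T_1\subseteq\cdots$ be the clusters containing it. When $T_{\ell-1}\ne V$, add the flows $g_{T_0},\dots,g_{T_{\ell-1}}$ and the reverses of $e_{T_1},\dots,e_{T_{\ell-1}}$, and cancel cycles. This gives the *descent leg* of level $\ell$, which leads from $\pi_{T_\ell}$ to $j$.

The plan for $j$ is as follows. For $\ell=1,2,\dots$, a packet runs the mixer of the level-$\ell$ cluster $S$ that contains it. If $j\notin S$, it follows $e_S$ and goes on to the next level. If $j\in S$, it follows the descent leg of level $\ell$.

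**Lemma V.2:** Suppose that, for every $A\subseteq V$, the demand leaving $A$ and the demand entering $A$ are each at most $c(A,V\setminus A)$. Then these plans produce link rates at most $\alpha c$, where
$$\alpha=O\big(L\beta(\Gamma+\log N)\log N\big).$$

*Proof:* The packets that enter the mixer of $S$ from a child $T$ have sources in $T$ and destinations outside $T$. Their total rate is at most $o(T)$. Each arrives with distribution at most $2\omega_T$. This is immediate if $T$ has level zero, and otherwise follows from property 1 of the mixer of $T$. Thus traffic enters the mixer of $S$ at rates at most $2\kappa_S$, and produces link rates at most $2\Gamma c/\sigma$.

Traffic enters $e_S$ at rates at most $2o(S)\pi_S$. The flow $g_T$ and the reverse of $e_T$ occur only in the descents of packets with destination in $T$ and source outside $T$. These packets have total rate at most $o(T)$, and by property 1 each produces at most twice the flow of its descent leg. So (2) and (3), multiplied by two, bound the exit and descent traffic. Each link lies inside at most $L$ clusters. ■

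### B. Arbitrary Capacities

We use the standard separation of scales by a maximum spanning tree. Fix such a tree, and let $b(i,j)$ be the least capacity on its path from $i$ to $j$. No other path has a larger least capacity. Put $Q=N^3$. The pair $(i,j)$ has *class* $q\in\mathbb Z$ if $Q^q\le b(i,j)<Q^{q+1}$.

Obtain $G_q$ by deleting links of capacity below $Q^{q-1}$ and lowering capacities above $Q^{q+2}$ to that value. After scaling, Section V-A applies to each component of $G_q$ with more than one node. A packet of class $q$ follows the plan of its component. If it ever reaches a node $v$ with $b(v,j)\ge Q^{q+2}$, it follows the spanning tree from there to $j$.

*Link rates.* Let $U^*(R)\le1$, and let $R_q$ be the part of $R$ in class $q$. Each pair of this class is separated by the cut defined by a tree link of capacity below $Q^{q+1}$. All links across that cut have capacity below $Q^{q+1}$. Summing over these fewer than $N$ cuts, $R_q$ has total rate at most $N^3Q^{q+1}=Q^{q+2}$.

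Now take any cut that separates a pair of class $q$. If one of its links was lowered, its capacity in $G_q$ is at least the total rate of $R_q$. Otherwise it retains a tree link of capacity at least $Q^q$ and has lost at most $N^2Q^{q-1}\le Q^q$, so it retains at least half of its capacity. Hence Lemma V.2 applies to $R_q/2$ in $G_q$.

A link of capacity $c$ is present with $c<Q^{q+2}$ in at most three of the networks $G_q$. Its capacities in the others sum to at most $2c$. The plans therefore put at most $10\alpha c$ on it. Packets of class $q$ that have switched to the tree use the link only if $Q^{q+2}\le c$, so all switched packets add at most $2c$. Thus
$$\rho\le10\alpha+2. \tag{4}$$

*Labels.* A packet of class $q$ that is still following its plan at $v\ne j$ satisfies $Q^{q-1}\le b(v,j)<Q^{q+2}$. So $v$ can recover $q$ from $q\bmod3$. The label holds this residue and a leg number. One further value means that the packet is on the spanning tree.

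*Proof of Theorem III.1:* Use the first mixer of Theorem IV.1 and $\beta=N^{13/L}$. For each destination, class and level, a node is touched by at most 16 mixer legs, one exit leg and one descent leg. Thus $3\cdot18L+1\le55L$ labels suffice. The ratio follows from (4) and Lemma V.2. ■

*Proof of Theorem III.2:* Use the second mixer, $\beta=2$ and $L=\lceil13\log_2N\rceil$. Then $\alpha=O(\log^4N)$. Number the legs first by level and then by their order of use within the level. Legs with the same number lie in disjoint clusters, so all nodes can share this numbering. Order the $O(\log^3N)$ labels by leg number, with the spanning tree label last. The routing is then monotone. ■

## VI. Routing with Few Rewrites

In this section, we prove Theorem III.3. Packets that keep their labels in a planar grid stay close to the streamlines of their aggregate flow. Some output link therefore draws much of its traffic from a small set of inputs, and a TM can activate exactly that set.

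Put $m=k^7$ and $M=k^8$. A *block* is a grid with $m$ rows and $M$ columns, together with an *output* node joined to all $m$ nodes of the last column. Its *inputs* are the $M$ nodes of the top row. With unit capacities, any $m$ inputs can each send one unit to the output: the $t$-th goes down its column to row $t$, and then along that row.

Start with one block of height $2r$, whose output is the destination. Identify each input of a block of height $h>0$ with the output of a new block of height $h-1$. Links in a block of height $h$ have capacity $m^h$. The *sources* are the inputs of the blocks of height zero. This network is planar and has at most $2M^{2r}\cdot Mm+1\le3k^{16r+15}$ nodes.

For an input $x$ of a block $H$ of height $h$, let $R_x$ have total rate $m^h$, spread evenly over the sources at or below $x$. The sum of $R_x$ over at most $m$ inputs of $H$ is feasible. By averaging, so is
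$$R_H=\frac mM\sum_xR_x.$$
Indeed, for $h>0$ the TM $R_x$ equals $R_{H'}$ for the block $H'$ below $x$, so it reaches $x$ by induction. It crosses $H$ as described above. The total rate, at most $m^{h+1}$, then fits on one path to the destination.

The *passage* of a packet through $H$ runs from its first visit to an input of $H$ until its first visit to the output.

**Lemma VI.1:** If $s\rho\le k/30$, then for every block $H$, a packet from a uniformly random source of $R_H$ is rewritten during its passage through $H$ with probability greater than $1/2$.

*Proof:* Suppose not. Rescale so that the links of $H$ have capacity one. Let $p_{xa}$ be the probability that a packet of $R_x$ starts its passage with label $a$ and keeps it throughout. Then $\sum_{x,a}p_{xa}\ge M/2$. Under $R_H$, retain only the packets that keep their label and whose pair $(x,a)$ has $p_{xa}\ge1/(4s)$. Their total rate is at least $m/4$.

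Fix a label $a$. Let $\theta(v)$ be the probability of reaching the output from $v$ without a rewrite, starting with label $a$. Conditioning on this event replaces $\phi^{aa}_{vu}$ by $\phi^{aa}_{vu}\theta(u)/\theta(v)$. An excursion below an input returns to that input, and we erase it. The retained packets with label $a$ then follow one Markov chain on $H$. Let $F_a(v)$ be the rate at which they leave a grid node $v$. Since $R_H$ is feasible and $v$ has at most four outgoing links in $H$,
$$\sum_aF_a(v)\le4\rho. \tag{5}$$

Draw the grid in a disk. Draw each link to the output as a stub to the right boundary. Add a stub from the top boundary to each input, carrying the retained traffic that starts there. Net flow is conserved at every grid node. Hence we can assign values to the regions of the drawing so that the net flow along each link or stub is the value on its left minus the value on its right. Let $z_a(e)$ be the average of the two values beside $e$.

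List the region values around a node $v$ cyclically as $y_0,y_1,\dots,y_n=y_0$, so that $y_i-y_{i-1}$ is the net outflow on the $i$-th link or stub. These values lie in an interval of length $F_a(v)$. Moreover,
$$\sum_i(y_i-y_{i-1})\frac{y_i+y_{i-1}}2=0.$$
So the traffic leaving $v$ and the traffic entering $v$ have the same mean value of $z_a$. Call it $\bar z_a(v)$.

For a passage $e_0,v_1,e_1,\dots,v_T,e_T$ from stub to stub, write
$$\Delta=z_a(e_T)-z_a(e_0)=\sum_t\big[z_a(e_t)-\bar z_a(v_t)\big]-\sum_t\big[z_a(e_{t-1})-\bar z_a(v_t)\big].$$
The terms of the first sum are martingale differences. Weighting passages by their rates, the integral of its square is therefore at most $\sum_vF_a(v)^3$. The rate of a passage has the product form (1), so reversed passages also follow a Markov chain. The same bound thus holds for the second sum. Summing over labels and using (5),
$$\int\Delta^2\le4\sum_{a,v}F_a(v)^3\le256\rho^3Mm.$$

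Put $\lambda=48\rho^{3/2}\sqrt M$. Retained traffic with $|\Delta|>\lambda$ has rate at most $m/9$. So one of the $m$ links to the output, say $e$, carries rate at least $1/8$ of retained traffic with $|\Delta|\le\lambda$. Let $I$ be the set of inputs that contribute to this traffic.

For each label $a$, the region values along the top boundary are monotone. Their increments are the retained input rates, each at most one. The inputs whose stubs have value within $\lambda$ of $z_a(e)$ therefore have total retained rate at most $2\lambda+1\le3\lambda$ for that label. Every nonzero retained rate is at least $m/(4sM)=1/(4sk)$. Since $\rho\ge1$,
$$|I|\le s\cdot3\lambda\cdot4sk=576\,s^2\rho^{3/2}k^5\le576(s\rho)^2k^5<m.$$
Hence $\sum_{x\in I}R_x$ is feasible. In this TM, the inputs in $I$ send $k$ times as much as in $R_H$. Link $e$ then carries at least $k/8>\rho$, a contradiction. ■

*Proof of Theorem III.3:* Each packet makes $2r+1$ passages, one at each height, and no two share a hop. If $s\rho\le k/30$, Lemma VI.1 shows that a packet from a uniformly random source has more than $r$ rewrites in expectation. The same then holds for some source. ■

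## VII. Conclusion and Discussions

For maximum link utilization in symmetric networks, we have established the following.

1. A destination address and $\log_2(1/\varepsilon)+O(1)$ rewritable bits suffice to carry every TM within a factor $O(N^\varepsilon)$ of its own optimum.
2. With $O(\log\log N)$ bits the factor is $O(\log^4N)$. Among monotone routings, this order of bits is necessary for a polylogarithmic factor.
3. Labels fixed by the source need $\Omega(\log N)$ bits to guarantee $O(N^\varepsilon)$ when $\varepsilon<1/15$. Any constant number of rewrites still requires polynomially many labels for a subpolynomial factor.

The constants in Theorem III.1 are too large for practical use, and we have not addressed running time, path length or additive delay costs. We do not know whether one fixed number of freely rewritable bits gives ratio $N^{o(1)}$. The number of labels in our construction grows only because mixers and legs at different levels of the hierarchy overlap.

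## Appendix A

*Proof of Lemma IV.2:* We adapt the potential argument of [9]. At any point of the sequence, let $\nu$ be the distribution of a packet started from $\pi$, and $\nu_x$ that of a packet started at $x\in\operatorname{supp}\pi$. For $v\in\operatorname{supp}\nu$, put
$$y(v)=\big(\nu_x(v)/\nu(v)-1\big)_x,\qquad \Psi=\sum_v\nu(v)\|y(v)\|^2.$$
Then $\sum_v\nu(v)y(v)=0$, and initially $\Psi\le N^{12}$. After a leg, the new vector at $v$ is the conditional mean of the old vector given that the packet finishes at $v$. By Jensen's inequality, legs do not increase $\Psi$.

At a mark, let $\xi$ be a standard Gaussian vector. Put $h(v)=\langle\xi,y(v)\rangle$ and $Z=\sum_v\nu(v)h(v)^2$. Since $\mathbb EZ=\Psi$ and $\mathbb EZ^2\le3\Psi^2$, the Paley–Zygmund inequality gives $Z\ge\Psi/2$ with probability at least $1/12$. By the Gaussian tail bound,
$$(h(u)-h(v))^2\le8\ln N\,\|y(u)-y(v)\|^2\quad\text{for all }u,v \tag{6}$$
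fails with probability at most $N^{-2}$. Fix $\xi$ with both properties.

Split $\nu=\nu^-+\nu^+$ into measures of mass $1/2$, with $h\le\tau$ on the support of $\nu^-$ and $h\ge\tau$ on that of $\nu^+$, for some $\tau$. Lemma III.5 gives a leg from $2\nu^-$ to $2\nu^+$ inside $X$ with congestion at most $2/w$. A packet at $v$ takes this leg with probability $\nu^-(v)/(2\nu(v))$. It takes the reverse leg with probability $\nu^+(v)/(2\nu(v))$, and otherwise skips both. Each leg carries one quarter of the traffic, so the added link rates are at most $c/w$.

Let $\gamma(u,v)$ be half the probability that the first leg starts at $u$ and finishes at $v$. Its marginals are $\nu^-$ and $\nu^+$. By (1), the transition matrix $P$ of the inserted step satisfies
$$\nu(u)P(u,v)=\tfrac12\big(\gamma(u,v)+\gamma(v,u)+\nu(u)\mathbf 1(u=v)\big).$$
Thus $P$ preserves $\nu$, is self-adjoint on $L^2(\nu)$, and has spectrum in $[0,1]$. The step replaces $y$ by $Py$. Since $P^2\preceq P$, it lowers $\Psi$ by at least
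$$\langle y,(I-P)y\rangle_\nu=\tfrac12\sum_{u,v}\gamma(u,v)\|y(u)-y(v)\|^2.$$
Because $h$ has mean zero,
$$\sum_{u,v}\gamma(u,v)(h(u)-h(v))^2\ge\sum_v\nu(v)(h(v)-\tau)^2\ge Z\ge\Psi/2.$$
By (6), the decrease is at least $\Psi/(32\ln N)$. After $K$ marks, $\Psi\le N^{12-25}\le N^{-11}$. At the end $\nu=\pi$, so every coordinate of every $y(v)$ is at most one. This says that $\nu_x\le2\pi$. ■

## Appendix B

*Proof of Lemma IV.3:* Call $Y$ *light* if $d(Y)<D$. Suppose no node is anchored. Then $X$ has a cover by light sets. Choose one that minimizes $W=\sum d(Y)$ and, subject to that, the sum of the cardinalities. We have
$$d(A\setminus B)+d(B\setminus A)\le d(A)+d(B).$$
If two members met, one could be replaced by a difference without increasing its value of $d$. So the cover is a partition, and $W\le ND$.

Let $J$ be the sum of $c(P,P')$ over unordered pairs of distinct parts. Then $W=\mu_X(X)+2J$. Each part has $\mu_X(P)<D$, so linkedness gives $c(P,X\setminus P)\ge\mu_X(P)$. Hence $2J\ge\mu_X(X)$ and $W\le4J$.

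Give each part one of three colors, independently and uniformly. Let $J_i$ be the contribution to $J$ of pairs with both parts of color $i$. Its mean is $J/9$. The pairs that share a part with a given pair have total capacity below $2D$, so its variance is at most $2DJ/9$. By Chebyshev's inequality,
$$\Pr[J_i<J/18]\le72D/J\le144/500<1/3.$$
Fix a coloring with all $J_i\ge J/18$. Let $U_i$ be the union of the parts of color $i$, and $W_i>0$ their contribution to $W$. Then
$$d(U_i)=W_i-2J_i\le W_i-W/36\le\tfrac{35}{36}W_i.$$
It suffices to find one set $Y_i$ in each $U_i$.

Start with the single piece $U_i$. Suppose a piece $Y$ has $y=d(Y)\ge D$ and $(Y,\eta\partial_Y)$ is not linked. Split it into $A$ and $B$, where
$$a=\partial_Y(A)\le\partial_Y(B),\qquad x=c(A,B)<\eta a.$$
The new pieces have $d(A)=a+x\le2y/3$ and $d(B)=y-a+x\le y$. Repeat until no such piece remains.

To bound the result, put $g(y)=1+6\eta\ln\max\{1,2y/D\}$. We have $1\le g\le1.01$ on $[0,ND]$. A split changes $\sum_Yd(Y)g(d(Y))$ by at most
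$$2xg(y)-a\big(g(y)-g(2y/3)\big)\le\eta a\,(2.02-6\ln1.5)<0.$$
The final pieces therefore satisfy $\sum_Yd(Y)\le1.01\,d(U_i)<W_i$.

Suppose none is anchored. Then each is light or lies in a light set with a smaller value of $d$. These light sets could replace the parts of color $i$, contradicting the minimality of $W$. So some final piece is anchored. It has $d\ge D$ and was not split, so it is linked as required. ■

## Appendix C

*Proof of Lemma V.1:* Put $\psi(x)=x(1+\ln\max\{1,x\})$. This function is superadditive. All masses $\kappa_S(S)$ lie in $[0,N^{11}]$, where $\psi$ has Lipschitz constant at most $12\ln N$.

Consider all sequences of successively coarser partitions $\mathcal P_0,\dots,\mathcal P_{L+1}$ from the singletons to $\{V\}$. Choose one that minimizes
$$\Lambda=\sum_{\ell=1}^{L+1}\beta^\ell\sum_{S\in\mathcal P_\ell}\psi(\kappa_S(S)).$$
The sequence with $\mathcal P_1=\{V\}$ has $\Lambda\le\beta\psi(N^{11})<\beta N^{13}\le\beta^{L+1}$. Any sequence with $\mathcal P_L\ne\{V\}$ has $\Lambda\ge\beta^{L+1}$. Thus the minimizer has $\mathcal P_L=\{V\}$ and gives a hierarchy.

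Suppose a cluster $S$ of level $1\le\ell\le L$ splits into $A$ and $B$ with
$$a=\kappa_S(A)\le b=\kappa_S(B),\qquad x=c(A,B)<\sigma a.$$
Then $a>0$, and so $a\ge1$. Replace every cluster of level at most $\ell$ inside $S$ by its nonempty intersections with $A$ and $B$.

We account for the change in two steps. First, dividing the old measures among the new clusters does not increase $\Lambda$, by superadditivity. At $S$ it saves
$$\beta^\ell\big(\psi(a+b)-\psi(a)-\psi(b)\big)\ge\beta^\ell a\ln2.$$
Second, the links between $A$ and $B$ add mass at most $2x$ at each of the levels $1,\dots,\ell+1$, and none at higher levels. This costs at most
$$2x\cdot12\ln N\cdot2\beta^{\ell+1}<\tfrac23\beta^\ell a.$$
Since $\ln2>2/3$, the value of $\Lambda$ decreases, a contradiction. ■
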